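\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmu}{\tilde\mu}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Backward Stochastic Riccati Equations with Jumps and Bounded Standard Data: a Criterion for Uniform Stability and the Critical Lipschitz Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
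\maketitle

\begin{abstract}
We study the cost functional
\[
J(u)=\EE\int_0^T\big[\la Q_tX_t,X_t\ra+\la N_tu_t,u_t\ra\big]dt+\EE\la MX_T,X_T\ra
\]
for the controlled system
\[
dX=(AX+Bu)dt+\sum_{i=1}^d(C^iX+D^iu)dW^i+\int_Z(EX_-+Fu)\,\tmu(d\theta,dt).
\]
The coefficients are random and obey a fixed bound, $Q$ and $M$ are nonnegative, and $N$ has a fixed positive lower bound. The jump intensity $\nu$ is $\sigma$-finite, $E$ is bounded in $L^2(\nu)$, and $|F|\le f$ for a fixed $f\in L^2(\nu)$. For finite $\nu$, the associated backward stochastic Riccati differential equation with jumps (BSRDEJ) is known to have a unique solution $(K,L,H)$ with $K$ bounded and nonnegative.

We strengthen unique solvability to well-posedness and determine how stable the solution is. It is always continuous for convergence of the coefficients in measure. For prescribed $(N,D,F)$, it is uniformly continuous in the remaining coefficients, for an $L^q(\Omega)$ distance with $q<\infty$, if and only if $D^iN^{-1}F^*=0$ for all $i$. Under this condition, on the class where $K\le kI$ and $DN^{-1}D^*\le sI$, the process $K$ is a Lipschitz function of all the coefficients in $L^q$ provided that
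\[
q>\sqrt{1+ks}\qquad\text{and}\qquad \nu(f>y)=o\big(y^{-2q/(q+1)}\big)\quad(y\downarrow0).
\]
Scalar examples show that the Lipschitz estimate fails if $q\le\sqrt{1+ks}$, and also if $\nu(f>y)$ is not $O(y^{-2q/(q+1)})$.
\end{abstract}

\section{Introduction}

The value and the optimal feedback of a linear quadratic (LQ) control problem are read off from a Riccati equation. When the coefficients are random, this equation is a matrix-valued backward stochastic differential equation (BSDE), quadratic in its martingale integrand. For Brownian noise it goes back to Bismut \cite{Bis}. Special cases were solved by Bismut, Peng \cite{Peng}, and Kohlmann and Tang \cite{KT}, and the general case by Tang \cite{Tang}.

For systems with Poisson jumps, Meng \cite{Meng} derived the multidimensional BSRDEJ and related it to the stochastic Hamilton system. The main theorem of that paper \cite[Theorem 5.3]{Meng} gives existence and uniqueness when $\nu$ is finite, $F=0$, and the coefficients do not depend on the Brownian components that multiply the control. Zhang, Dong and Meng \cite{ZDM} removed the last two restrictions. More recently, Ding, Wen, Xiong and Zhang \cite{DWXZ} treated indefinite weights under uniform convexity, again for finite $\nu$, and Zhang, Yang and Meng \cite{ZYM} treated degenerate problems with Brownian noise.

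These results concern solvability. Well-posedness also requires control of the solution under errors in the coefficients. For Brownian noise, a closedness property with respect to the coefficients was proved in \cite{KT}. We know of no quantitative $L^q$ result for the general equation with jumps. Finite $q$ is the case of interest, because the error made in simulating or truncating a random coefficient is usually small in the mean but not uniformly in $\omega$.

The purpose of this paper is to supply such a theory. We work with bounded coefficients, nonnegative $Q$ and $M$, uniformly positive $N$, a $\sigma$-finite $\nu$, and square integrable jump coefficients with $|F|\le f\in L^2(\nu)$ (Assumptions \ref{a1}--\ref{a2}). The results are as follows.

\begin{enumerate}
\item The BSRDEJ has a unique nonnegative square integrable solution. The solution is continuous for convergence of the coefficients in measure, and Lipschitz for the uniform norm (Theorem \ref{t1}). For finite $\nu$, unique solvability is the result of \cite{ZDM}. We include a proof because we need infinite $\nu$, and because we reuse the construction.

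\item For an arbitrary random triple $(N,D,F)$, the solution is uniformly continuous in the remaining coefficients for an $L^q$ distance, $q<\infty$, if and only if $D^iN^{-1}F^*=0$ for all $i$ (Theorem \ref{t2}). If this orthogonality fails, a change of $M$ on an event of arbitrarily small probability can move $K$ by a fixed amount in the mean. This happens already for $dX=u\,(dW+d\tilde\pi)$, where $\tilde\pi$ is a compensated Poisson process, although it happens for neither noise alone.

\item Under orthogonality, on the class where $K\le kI$ and $DN^{-1}D^*\le sI$, Lipschitz dependence of $K$ in $L^q$ holds for $q>q_*$, where
\begin{equation}\label{qstar}
q_*=\max\Big\{\sqrt{1+ks},\ \frac{\alpha_f}{2-\alpha_f}\Big\},\qquad
\alpha_f=\inf\Big\{\alpha>0:\int_Zf^\alpha d\nu<\infty\Big\}.
\end{equation}
Here $\alpha_f$ is the Blumenthal--Getoor index of $f$, and $q_*=\infty$ if $\alpha_f=2$. Scalar examples show failure for $1<q<q_*$. Theorem \ref{t3} also decides $q=q_*$, apart from one borderline case described in Remark \ref{r1}.
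\end{enumerate}

The jump effects come from the time integrability of the feedback gain. The integrand $L$ is in general only square integrable in time, whereas $H$ is also bounded. Orthogonality prevents $L$ from entering the jumps of the optimal state, and the tail of $f$ determines how much the boundedness of $H$ is worth.

Several ideas are borrowed. The quotient $K=YX^{-1}$ is from \cite{Tang}. Restarting a flow at stopping times, and reading the sign of $K_-+H$ from the jumps of $K$, are from \cite{ZDM}. The link between reverse H\"older inequalities and estimates for linear BSDE systems is developed in \cite{DT,Jac}. For earlier $L^p$ estimates of coupled forward-backward equations see \cite{LW,MY}. The Brownian part of Lemma \ref{moment} follows the higher integrability argument for elliptic equations \cite{Mey,Ast,LN}, with Burkholder's inequality \cite{Bur,Wang} in place of a singular integral bound.

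Section 2 fixes notation and collects martingale tools. Section 3 formulates the problem and the classes of data. Section 4 compares the Hamilton systems of two sets of data. Section 5 states and proves the main results.

\section{Notation and Preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$. Let $\mu$ be an independent Poisson random measure on $Z\times(0,T]$ with intensity $\nu(d\theta)dt$, where $Z$ is a standard Borel space and $\nu$ is $\sigma$-finite. Put $\tmu=\mu-\nu\,dt$. The filtration $\{\cF_t\}$ is the augmented natural filtration of $(W,\mu)$. Stopping times take values in $[0,T]$, and $\EE_\tau=\EE[\,\cdot\,|\cF_\tau]$. We use the following notation.

\begin{itemize}
\item $A^*$ is the transpose of a matrix, $\la A,B\ra=\operatorname{tr}(AB^*)$, and $|A|^2=\la A,A\ra$.
\item $|\cdot|_a$ is the norm of $L^a(\nu)$, and $\|\cdot\|_a$ is the norm of $L^a(\PP)$.
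\item For a c\`adl\`ag adapted $K$, predictable $L=(L^1,\dots,L^d)$ and $H$, and $2\le a<\infty$,
\[
\|(K,L,H)\|_{(a)}=\Big\|\sup_t|K_t|\Big\|_a+\Big\|\Big(\int_0^T(|L|^2+|H|_2^2)dt\Big)^{1/2}\Big\|_a .
\]
\end{itemize}

Every locally square integrable martingale starting at zero has the form $\cM=\int z\,dW+\iint r\,d\tmu$ \cite[Theorem III.4.34]{JS}. We use the usual existence, uniqueness and $L^2$ estimates for Lipschitz SDEs and BSDEs with jumps; see \cite{TL}. For $2\le p<\infty$, the inequalities of Burkholder--Davis--Gundy and Kunita \cite{DM,Kun} give
\begin{equation}\label{bdg}
\Big\|\sup_t|\cM_t|\Big\|_p\asymp\big\|[\cM]_T^{1/2}\big\|_p\asymp
\Big\|\Big(\int_0^T(|z|^2+|r|_2^2)dt\Big)^{1/2}\Big\|_p+\Big(\EE\int_0^T|r|_p^p\,dt\Big)^{1/p}.
\end{equation}
We need three further lemmas. The first is Wang's continuous-time form of Burkholder's inequality.

\begin{lem}[{\cite[Theorem 1]{Wang}}]\label{burk}
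Let $U,V$ be c\`adl\`ag $\RR^n$-valued martingales starting at zero, with $[V]-[U]$ nondecreasing. Then $\|U_T\|_p\le(p-1)\|V_T\|_p$ for $2\le p<\infty$.
\end{lem}

\begin{lem}\label{garsia}
Let $\psi\ge0$ be progressive, with $\EE_\sigma\int_\sigma^T\psi\,dt\le b$ for a constant $b$ and all stopping times $\sigma$. Let $\Phi\ge0$ be adapted and nondecreasing. Then
\[
\Big\|\int_0^T\Phi_t\psi_t\,dt\Big\|_a\le ab\,\|\Phi_T\|_a,\qquad 1\le a<\infty .
\]
\end{lem}

\begin{proof}
Passing to right limits, we may assume that $\Phi$ is c\`adl\`ag. We have
\[
\int_\sigma^T\Phi\psi\,dt=\Phi_\sigma\int_\sigma^T\psi\,dt+\int_{(\sigma,T]}\Big(\int_t^T\psi_v\,dv\Big)d\Phi_t .
\]
Optional projection gives $\EE_\sigma\int_\sigma^T\Phi\psi\,dt\le\EE_\sigma[b\Phi_T]$. By the Garsia--Neveu lemma \cite[VI.99]{DM}, a continuous increasing process starting at zero whose potential is dominated by $\EE_\sigma\xi$ has terminal $L^a$ norm at most $a\|\xi\|_a$.
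\end{proof}

\begin{lem}\label{range}
Suppose that on $[0,\sigma]$ the process
\begin{equation}\label{decomp}
K=K_0-\cV+\int L\,dW+\iint H\,d\tmu
\end{equation}
takes values in a closed set $\mathcal C$, where $\cV$ is predictable and of finite variation. Then $K_{t-}+H_t(\theta)\in\mathcal C$ on $(0,\sigma]$, $\PP\otimes dt\otimes\nu$-a.e.
\end{lem}

\begin{proof}
The atoms $(\theta,t)$ of $\mu$ occur at totally inaccessible times, at which $\cV$ does not jump. Thus $K_{t-}+H_t(\theta)=K_t\in\mathcal C$ at each atom with $t\le\sigma$. The exceptional set is predictable and is not charged by $\mu$, so it is not charged by the compensator of $\mu$.
\end{proof}

\section{Formulation of the Problem and Elementary Results}

Given a stopping time $\tau$ and $\xi\in L^2(\cF_\tau;\RR^n)$, consider on $[\tau,T]$ the system
\begin{equation}\label{state}
dX=(AX+Bu)dt+\sum_i(C^iX+D^iu)dW^i+\int_Z(EX_-+Fu)\,\tmu(d\theta,dt),\quad X_\tau=\xi,
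\end{equation}
and the cost
\[
J(\tau,\xi;u)=\EE\int_\tau^T\big[\la QX,X\ra+\la Nu,u\ra\big]dt+\EE\la MX_T,X_T\ra .
\]
A control is admissible if it is predictable and $\RR^m$-valued, with $\|u\|^2:=\EE\int_\tau^T|u|^2dt<\infty$.

Fix $\Lambda\ge1$ and a measurable $f:Z\to[0,\Lambda]$ with $|f|_2\le\Lambda$. Let $\cD$ be the set of data $\Pi=(A,B,C,D,E,F,Q,N,M)$ that satisfy the following assumptions.

\begin{ass}\label{a1}
$M$ is $\cF_T$-measurable and the other coefficients are predictable. The quantities $|A|$, $|B|$, $|C|$, $|D|$, $|Q|$, $|N|$, $|M|$, $|E(\theta)|$ and $|E|_2$ are at most $\Lambda$, and $|F_t(\theta)|\le f(\theta)$.
\end{ass}

\begin{ass}\label{a2}
$Q,N,M$ are symmetric, with $Q\ge0$, $M\ge0$ and $N\ge\Lambda^{-1}I$.
\end{ass}

If $\nu$ is finite, any bounded coefficients satisfy Assumption \ref{a1} with a constant $f$ and a large $\Lambda$. Unless stated otherwise, $c$ denotes a constant depending only on $\Lambda,T,n,m,d$.

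\begin{pro}\label{lq}
Minimize $J(\tau,\xi;u)$ over the admissible controls.
\end{pro}

The cost is a continuous quadratic functional on a Hilbert space, and its quadratic part dominates $\Lambda^{-1}\|u\|^2$. Hence Problem \ref{lq} has a unique solution, which is the unique critical point of $J$.

We call the data \emph{reduced} if $A=B=C=E=Q=0$. In that case $X_T=\xi+\Gamma u$, where
\[
\Gamma u=\sum_i\int_\tau^TD^iu\,dW^i+\int_\tau^T\!\!\int_ZFu\,d\tmu
\]
defines an operator into $L^2(\PP)$ of norm at most $c$. The optimal control then solves
\begin{equation}\label{normal}
(N+\Gamma^*M\Gamma)u=-\Gamma^*M\xi .
\end{equation}

For two data sets $\Pi,\Pi'$, a bar denotes a difference: $\bar A=A'-A$, and so on. Put
\begin{gather*}
\rho_t=|\bar A_t|+|\bar B_t|+|\bar C_t|+|\bar D_t|+|\bar E_t|_2+|\bar F_t|_2+|\bar Q_t|+|\bar N_t|,\\
R=|\bar M|+\esssup_{t\le T}\rho_t,\qquad d_q(\Pi,\Pi')=\|R\|_q\quad(1\le q\le\infty).
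\end{gather*}
Finally, let $\cD_\perp$ be the set of data in $\cD$ that satisfy the orthogonality condition
\begin{equation}\label{orth}
D^i_tN_t^{-1}F_t^*(\theta)=0,\qquad i=1,\dots,d,\qquad \PP\otimes dt\otimes\nu\text{-a.e.}
\end{equation}
It holds if $F=0$, as in the main theorem of \cite{Meng}, or if $D=0$. It also holds if $N$ is block diagonal and $D$ and $F$ act on different blocks of the control.

\section{Stochastic Hamilton Systems}

The Hamilton system starting from $(\tau,\xi)$ consists of \eqref{state} and
\begin{gather}
dY=-\Big[A^*Y+\sum_iC^{i*}z^i+\int_ZE^*r\,d\nu+QX\Big]dt+\sum_iz^idW^i+\int_Zr\,d\tmu,\quad Y_T=MX_T,\label{adj}\\
Nu+B^*Y_-+\sum_iD^{i*}z^i+\int_ZF^*r\,d\nu=0.\label{stat}
\end{gather}
For a solution we write
\[
\chi=|X|+|Y|+|u|+|z|+|r|_2,\qquad \Xi=\sup_{\tau\le t\le T}|X_t|+\Big(\int_\tau^T\chi^2dt\Big)^{1/2}.
\]
The next theorem is standard; compare \cite[Section 4]{Meng} and \cite{Tang}.

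\begin{thm}\label{ham}
Let $\Pi\in\cD$. The Hamilton system has a unique square integrable solution. Its control is optimal, and $\EE_\tau\Xi^2\le c|\xi|^2$. For each stopping time $\sigma$ there is a symmetric $\cF_\sigma$-measurable matrix $K(\sigma)$, with $0\le K(\sigma)\le cI$, such that for all $(\tau,\xi)$,
\begin{equation}\label{flow}
Y_\sigma=K(\sigma)X_\sigma\quad(\sigma\ge\tau),\qquad \min_uJ(\tau,\xi;u)=\EE\la K(\tau)\xi,\xi\ra .
\end{equation}
Moreover, $K(\sigma)=K(\tau)$ on $\{\sigma=\tau\}$.
\end{thm}

\begin{proof}
For an admissible $u$, solve \eqref{state} and then \eqref{adj}. By It\^o's formula, the gradient of $J$ at $u$ is twice the left side of \eqref{stat}. Solutions therefore correspond to critical points, which gives existence, uniqueness and optimality.

We have $\|u\|^2\le\Lambda J(\tau,\xi;0)\le c\EE|\xi|^2$, so the SDE and BSDE estimates give $\EE\Xi^2\le c\EE|\xi|^2$. Multiplying $\xi$ by $\one_O$, with $O\in\cF_\tau$, multiplies the solution by $\one_O$. This yields the conditional estimate.

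Let $K(\tau)$ have as columns the values $Y_\tau$ for the initial states $e_1,\dots,e_n$. The combination of these $n$ solutions with coefficients $\xi_1,\dots,\xi_n$ is square integrable by the conditional estimate. It is therefore the solution from $(\tau,\xi)$, and $Y_\tau=K(\tau)\xi$. For two solutions starting at $\tau$, It\^o's formula and \eqref{stat} give
\[
\la Y_\tau,\tilde X_\tau\ra=\EE_\tau\Big[\la MX_T,\tilde X_T\ra+\int_\tau^T\big(\la QX,\tilde X\ra+\la Nu,\tilde u\ra\big)dt\Big].
\]
This proves the symmetry of $K(\tau)$, its bounds, and the formula for the minimum.

The restriction of a solution to $[\sigma,T]$ is the solution from $(\sigma,X_\sigma)$, which proves the first part of \eqref{flow}. The last assertion follows from uniqueness for the initial state $x\one_{\{\sigma=\tau\}}$.
\end{proof}

\begin{lem}\label{two}
Let $\Pi,\Pi'\in\cD$, and consider their Hamilton systems from the same $(\tau,x)$, with $x\in\RR^n$. Then
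\begin{equation}\label{diff}
\big|\la(K'(\tau)-K(\tau))x,x\ra\big|\le c\,\EE_\tau\Big[|\bar M||X_T||X'_T|+\int_\tau^T\rho\,\chi\chi'\,dt\Big]\le c\,\EE_\tau[R\,\Xi\,\Xi'].
\end{equation}
If the data differ only in $M$, then $\la(K'(\tau)-K(\tau))x,x\ra=\EE_\tau\la\bar MX_T,X_T'\ra$.
\end{lem}

\begin{proof}
Put
\[
b(Y,z,r;X,u)=\la Y,\bar AX+\bar Bu\ra+\sum_i\la z^i,\bar C^iX+\bar D^iu\ra+\int_Z\la r,\bar EX+\bar Fu\ra d\nu .
\]
It\^o's formula for $\la Y',X\ra$, together with the primed equation \eqref{stat} paired with $u$, gives
\[
\la K'(\tau)x,x\ra=\EE_\tau\Big[\la M'X_T',X_T\ra+\int_\tau^T\big(\la Q'X',X\ra+\la N'u',u\ra+b(Y',z',r';X,u)\big)dt\Big].
\]
Exchange the two data sets and subtract. The difference is the conditional expectation of
\[
\la\bar MX_T,X'_T\ra+\int_\tau^T\big(\la\bar QX,X'\ra+\la\bar Nu,u'\ra+b(Y',z',r';X,u)+b(Y,z,r;X',u')\big)dt,
\]
and both assertions follow.
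\end{proof}

\section{Backward Stochastic Riccati Equation with Jumps}

\subsection{The equation and the main results}

The BSRDEJ of \cite{Meng} is
\begin{equation}\label{ric}
dK=-g\,dt+\sum_iL^idW^i+\int_ZH\,\tmu(d\theta,dt),\qquad K_T=M,
\end{equation}
where $g=G+Q-\hat B\hat N^{-1}\hat B^*$ and, with $K$ evaluated at $t-$,
\begin{align*}
G&=KA+A^*K+\sum_i\big(L^iC^i+C^{i*}L^i+C^{i*}KC^i\big)\\
&\qquad+\int_Z\big(HE+E^*H+E^*(K+H)E\big)d\nu,\\
\hat B&=KB+\sum_i\big(L^iD^i+C^{i*}KD^i\big)+\int_Z\big(HF+E^*(K+H)F\big)d\nu,\\
\hat N&=N+\sum_iD^{i*}KD^i+\int_ZF^*(K+H)F\,d\nu .
\end{align*}
A \emph{solution} is a symmetric-matrix-valued triple with $\|(K,L,H)\|_{(2)}<\infty$ and $K\ge0$, such that $\hat N$ is invertible, $\int_0^T|g|dt<\infty$ a.s., and \eqref{ric} holds. By Lemma \ref{range}, a solution has $K_-+H\ge0$, and so $\hat N\ge N$. We write $\Theta=-\hat N^{-1}\hat B^*$.

\begin{thm}\label{t1}
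Let Assumptions \ref{a1}--\ref{a2} hold for all the data below.
\begin{enumerate}
\item[(i)] Equation \eqref{ric} has a unique solution. For every stopping time $\tau$ we have $K_\tau=K(\tau)$ and
\begin{equation}\label{bmo}
0\le K\le cI,\qquad 0\le K_-+H\le cI,\qquad \EE_\tau\int_\tau^T(|L|^2+|H|_2^2)dt\le c .
\end{equation}
The optimal control of Problem \ref{lq} is $u=\Theta X_-$.
\item[(ii)] Let $\Pi^j\to\Pi$ in the sense that $M^j\to M$ in probability and the corresponding $\rho^j$ tend to zero in $\PP\otimes dt$-measure. Then the solutions converge in $\|\cdot\|_{(2)}$.
\item[(iii)] For any two data sets and every stopping time $\tau$,
\[
|\bar K_\tau|^2+\EE_\tau\int_\tau^T(|\bar L|^2+|\bar H|_2^2)dt\le c\,d_\infty(\Pi,\Pi')^2 .
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{t2}
Let $1\le q<\infty$.
\begin{enumerate}
\item[(i)] On $\cD_\perp$, the map $\Pi\mapsto(K,L,H)$ is uniformly continuous from $d_q$ to $\|\cdot\|_{(2)}$.
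\item[(ii)] Let $(N,D,F)$ satisfy Assumptions \ref{a1}--\ref{a2} but not \eqref{orth}. Then there is $c_*>0$ with the following property. There are reduced data $\Pi,\Pi'\in\cD$ with this triple, and with $\PP(M\ne M')$ arbitrarily small, such that $\sup_t\EE|K_t-K'_t|\ge c_*$.
\end{enumerate}
Consequently, on the data in $\cD$ with a prescribed triple $(N,D,F)$, the solution is uniformly continuous for $d_q$ if and only if \eqref{orth} holds.
\end{thm}

Let $S_t=D_tN_t^{-1}D_t^*$ denote the $nd\times nd$ matrix with blocks $D^i_tN_t^{-1}D_t^{j*}$. For $k,s>0$ and $1<q<\infty$, put
\[
\cD_\perp(k,s)=\{\Pi\in\cD_\perp:K\le kI,\ S\le sI\},\qquad
\Upsilon_q(f)=\limsup_{y\downarrow0}\,y^{2q/(q+1)}\nu(f>y).
\]
By \eqref{bmo}, $\cD_\perp(k,s)=\cD_\perp$ when $k$ and $s$ are large. For reduced data, $M\le kI$ implies $K\le kI$, as the zero control shows.

\begin{thm}\label{t3}
Let $k,s>0$ and $1<q<\infty$.
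\begin{enumerate}
\item[(i)] Suppose that $q>\sqrt{1+ks}$ and $\Upsilon_q(f)=0$. Then for all $\Pi,\Pi'\in\cD_\perp(k,s)$,
\begin{equation}\label{lipK}
|\bar K_t|\le c\,(\EE_tR^q)^{1/q},\qquad 0\le t\le T,
\end{equation}
and for every finite $a>q$ with $a\ge2$,
\begin{equation}\label{lipall}
\|(\bar K,\bar L,\bar H)\|_{(a)}\le c\,d_a(\Pi,\Pi').
\end{equation}
Here $c$ may also depend on $k,s,q,f$, and in \eqref{lipall} on $a$.
\item[(ii)] Let $n=m=1$ and $\Lambda\ge\max\{k,\sqrt s\}$. If $q\le\sqrt{1+ks}$ or $\Upsilon_q(f)=\infty$, then the ratio $|\bar K_0|/d_q(\Pi,\Pi')$ is unbounded on $\cD_\perp(k,s)$. This is so even for reduced data that differ only in $M$.
\end{enumerate}
\end{thm}

\begin{rmk}\label{r1}
If $\nu$ is finite, as in \cite{Meng,ZDM}, then $\Upsilon_q(f)=0$ for all $q$, and the exact condition is $q>\sqrt{1+ks}$. In general, $\Upsilon_q(f)=0$ when $2q/(q+1)>\alpha_f$, and $\Upsilon_q(f)=\infty$ when $2q/(q+1)<\alpha_f$. This gives \eqref{qstar}. The only case that Theorem \ref{t3} does not decide is $q>\sqrt{1+ks}$ with $0<\Upsilon_q(f)<\infty$. For a given $f$ it occurs for at most one $q$.
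\end{rmk}

\subsection{Existence and uniqueness}

We first connect the equation with the Hamilton system.

\begin{lem}\label{ident}
Let $K$ be bounded, symmetric, nonnegative and of the form \eqref{decomp} on $[0,\sigma]$. Suppose that a solution of the Hamilton system satisfies $Y=KX$ on $[\tau,\sigma]$. Then $u=\Theta X_-$ and $(d\cV-g\,dt)X_-=0$ on $(\tau,\sigma]$.
\end{lem}

\begin{proof}
By Lemma \ref{range}, $H$ is bounded and $\hat N\ge N$. Since $X$ has no predictable jumps, $[\cV,X]=0$. Put $v=EX_-+Fu$ and compare the product rule for $KX$ with \eqref{adj}. The martingale parts give
\[
z^i=L^iX_-+K_-(C^iX_-+D^iu),\qquad r=HX_-+(K_-+H)v .
\]
With these formulas, \eqref{stat} becomes $\hat Nu+\hat B^*X_-=0$. The predictable finite variation parts give
\begin{align*}
d\cV\,X_-&=\Big[K(AX+Bu)+\sum_iL^i(C^iX+D^iu)+\int_ZHv\,d\nu\\
&\qquad+A^*KX+\sum_iC^{i*}z^i+\int_ZE^*r\,d\nu+QX\Big]dt\\
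&=\big[(G+Q)X+\hat Bu\big]dt=gX\,dt.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(i)]
\emph{Existence.} Put $T_0=0$. Given $T_l$, let $(X^l,u^l,Y^l,z^l,r^l)$ be the matrix solution of the Hamilton system with $X^l_{T_l}=I$, and set
\[
T_{l+1}=\inf\{t\ge T_l:|X^l_t-I|\ge\tfrac12\}\wedge T .
\]
Define $K=Y^l(X^l)^{-1}$ on $[T_l,T_{l+1})$, and $K_T=M$. By Theorem \ref{ham}, $K_\sigma=K(\sigma)$ for all $l$ and all stopping times $\sigma\le T_l$. Thus $K$ is symmetric with $0\le K\le cI$ on each $[0,T_l]$, and $Y^l=KX^l$ on the closed interval $[T_l,T_{l+1}]$.

The process $X^l$, stopped strictly before $T_{l+1}$, stays in a ball on which matrix inversion is smooth. Hence $K$ stopped at $T_l$ is a semimartingale: it consists of finitely many semimartingale pieces and finitely many additional jumps. Being bounded, it is special, and its martingale part is locally square integrable. So it has the form \eqref{decomp}, consistently in $l$.

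Since $X^l_-$ is invertible on $(T_l,T_{l+1}]$, Lemma \ref{ident} gives $d\cV=g\,dt$ there. Lemma \ref{range} gives $0\le K_-+H\le cI$.

Both $K$ and $\hat B\hat N^{-1}\hat B^*$ are nonnegative, so
\[
2\la K,g\ra\le2\la K,G+Q\ra\le c+\tfrac12(|L|^2+|H|_2^2).
\]
It\^o's formula for $|K|^2$, with localization, now yields
\begin{equation}\label{bmol}
\EE_\tau\int_{\tau\wedge T_l}^{T_l}(|L|^2+|H|_2^2)dt\le c,
\end{equation}
with $c$ independent of $l$ and $\tau$.

It remains to show that the times $T_l$ reach $T$. On $(T_l,T_{l+1}]$ we have $|X^l_-|\le c$ and $|u^l|=|\Theta X^l_-|\le c(1+|L|+|H|_2)$. Hence, by \eqref{state},
\[
\tfrac14\PP(T_{l+1}<T)\le\EE|X^l_{T_{l+1}}-I|^2\le c\,\EE\int_{T_l}^{T_{l+1}}(1+|L|^2+|H|_2^2)dt .
\]
The right side is summable in $l$ by \eqref{bmol}. So almost surely $T_l=T$ for all large $l$. Therefore $(K,L,H)$ solves \eqref{ric} and satisfies \eqref{bmo}, and $K_\sigma=K(\sigma)$ for every $\sigma$. By \eqref{flow}, every solution of the Hamilton system has $Y=KX$, and Lemma \ref{ident} gives $u=\Theta X_-$.

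\emph{Uniqueness.} Let $(K',L',H')$ be any solution for the same data. Fix $t$ and a bounded $\cF_t$-measurable $\xi$. For a predictable $u$ with $\int_t^T\la\hat N'u,u\ra dv<\infty$ a.s., put
\[
\Sigma_v=\la K'_vX_v,X_v\ra+\int_t^v\big(\la QX,X\ra+\la Nu,u\ra\big)dv'\ge0 .
\]
By It\^o's formula and completion of the square,
\[
\Sigma_v-\int_t^v\la\hat N'(u-\Theta'X),u-\Theta'X\ra dv'
\]
is a local martingale.

If $u$ is bounded, then $\sup|X|\in L^4$, so $\sup\Sigma$ is integrable. Hence $\EE\la K'_t\xi,\xi\ra\le J(t,\xi;u)$. Bounded controls are dense, so $\EE\la K'_t\xi,\xi\ra\le\EE\la K_t\xi,\xi\ra$.

Conversely, $\hat B'$ and $\Theta'$ are a.s. square integrable in time. The linear equation \eqref{state} with $u=\Theta'X_-$ therefore has a solution, and $\la\hat N'u,u\ra\le\Lambda|\hat B'|^2|X_-|^2$ is a.s. integrable. For this control $\Sigma$ is a nonnegative local martingale, so $J(t,\xi;u)\le\EE\la K'_t\xi,\xi\ra$. In particular $u$ is admissible, and $\EE\la K_t\xi,\xi\ra\le\EE\la K'_t\xi,\xi\ra$.

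Thus $K'=K$. Uniqueness of the canonical decomposition gives $L'=L$ and $H'=H$.
\end{proof}

\subsection{Continuous dependence on the coefficients}

For two data sets in $\cD$ and their solutions, put
\[
\zeta=1+|L|+|L'|+|H|_2+|H'|_2,\quad \bar\zeta=|\bar L|+|\bar H|_2,\quad \cM=\int\bar L\,dW+\iint\bar H\,d\tmu .
\]
We have $|\Theta|+|\Theta'|\le c\zeta$ and $|g|+|g'|\le c\zeta^2$. By \eqref{bmo} and Lemma \ref{garsia}, each moment of $\int_0^T\zeta^2dt$ is bounded uniformly over $\cD$. It\^o's formula gives
\begin{equation}\label{ito}
|\bar K_\tau|^2+[\cM]_T-[\cM]_\tau=|\bar M|^2+2\int_\tau^T\la\bar K,\bar g\ra dt-2\int_\tau^T\la\bar K_-,d\cM\ra .
\end{equation}

\begin{lem}
For $\Pi,\Pi'\in\cD$,
\begin{equation}\label{gbar}
|\bar g|\le c\Big[(\rho+|\bar K_-|)\zeta^2+\zeta\bar\zeta+\int_Z\big(|E+F\Theta|^2+|E'+F'\Theta'|^2\big)|\bar H|\,d\nu\Big].
\end{equation}
\end{lem}

\begin{proof}
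For $\vartheta\in\RR^{m\times n}$, let $\mathcal G(\vartheta)=G+Q+\hat B\vartheta+\vartheta^*\hat B^*+\vartheta^*\hat N\vartheta$. Then $g=\mathcal G(\Theta)\le\mathcal G(\vartheta)$, so
\[
\mathcal G'(\Theta')-\mathcal G(\Theta')\le\bar g\le\mathcal G'(\Theta)-\mathcal G(\Theta).
\]
Observe that $\mathcal G(\vartheta)$ is obtained from $G+Q$ by replacing $A,C^i,E,Q$ with $A+B\vartheta$, $C^i+D^i\vartheta$, $E+F\vartheta$, $Q+\vartheta^*N\vartheta$.

To estimate the upper bound, first change the data from $\Pi'$ to $\Pi$, keeping $(K',L',H')$ fixed. Since $K'$ and $H'$ are bounded, this changes $\mathcal G'(\Theta)$ by at most $c\rho\zeta^2$. Then change $(K',L',H')$ to $(K,L,H)$. This second change is at most
\[
c|\bar K_-|\zeta^2+c\zeta\bar\zeta+\int_Z|E+F\Theta|^2|\bar H|\,d\nu .
\]
The lower bound is estimated in the same way, with the two data sets exchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(ii)]
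Use the times $T_l$ and the matrix solutions constructed above for the limit $\Pi$, and define $\chi^l$ accordingly. By dominated convergence,
\[
\eta^{j,l}:=|M^j-M|^2|X^l_T|^2+\int_{T_l}^T(\rho^j\chi^l)^2dt\longrightarrow0\quad\text{in }L^1\text{ as }j\to\infty .
\]
On $\{T_l\le t<T_{l+1}\}$, the solution for $\Pi$ from $(t,x)$ is the $l$-th matrix solution multiplied by $(X^l_t)^{-1}x$. This vector has length at most $2|x|$. By \eqref{diff}, the Cauchy--Schwarz inequality and Theorem \ref{ham},
\[
|K^j_t-K_t|^2\le c\,\EE_t\eta^{j,l}\qquad\text{on }\{T_l\le t<T_{l+1}\}.
\]
By right continuity this holds for all $t$ simultaneously. Doob's maximal inequality shows that $K^j\to K$ uniformly on $[T_l,T_{l+1})$ in probability. Now $\PP(T_l<T)\to0$, $M^j\to M$, and the $K^j$ are uniformly bounded. Hence $\sup_t|K^j_t-K_t|\to0$ in $L^2$.

Finally, take expectations in \eqref{ito} with $\tau=0$. Since $\int_0^T|\bar g|dt$ is bounded in $L^2$, we get $\EE[\cM]_T\to0$.
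\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(iii)]
By \eqref{diff} and Theorem \ref{ham}, $|\bar K|\le cd_\infty$. Lemma \ref{range}, applied to $\bar K$, gives $|\bar H|\le cd_\infty$. So \eqref{gbar} yields $|\bar g|\le c(d_\infty\zeta^2+\zeta\bar\zeta)$, and
\[
2\la\bar K,\bar g\ra\le cd_\infty^2\zeta^2+\tfrac12(|\bar L|^2+|\bar H|_2^2).
\]
Apply $\EE_\tau$ to \eqref{ito} and use \eqref{bmo}.
\end{proof}

\subsection{Stability under the orthogonality condition}

In this subsection $p=2q/(q-1)$, so that $2/p+1/q=1$. Constants may also depend on $k,s,q,f$. The proof of Theorem \ref{t3}(i) rests on two lemmas. The first shows that $L$ does not enter the bound on the jumps of the optimal state.

\begin{lem}\label{gain}
Let $\Pi\in\cD_\perp$ and $\gamma=1+\int_Z|H|f\,d\nu$. Then
\begin{equation}\label{gain1}
|E+F\Theta|_a\le c\gamma,\qquad 2\le a<\infty .
\end{equation}
If $\Upsilon_q(f)=0$, then for every $\eta>0$ there is $c_\eta$, independent of $\Pi$, such that
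\begin{equation}\label{gain2}
\gamma^p\le c_\eta+\eta|H|_2^2 .
\end{equation}
\end{lem}

\begin{proof}
Fix $(t,\omega)$ outside a null set, and let
\[
\mathcal N=\{v\in\RR^m:F(\theta)v=0\ \text{for $\nu$-a.e. }\theta\}.
\]
For $x\in\RR^n$, write $\Theta x=v+w$, with $v\in\mathcal N$ and $w$ orthogonal to $\mathcal N$ for the inner product $\la N\cdot,\cdot\ra$. By \eqref{orth}, the range of $N^{-1}D^{i*}$ lies in $\mathcal N$. Hence $D^iw=0$ for all $i$.

It follows that $\la\hat Nv,w\ra=0$ and
\[
\hat Bw=KBw+\int_Z\big(H+E^*(K+H)\big)Fw\,d\nu .
\]
Pairing $\hat N\Theta x=-\hat B^*x$ with $w$ gives
\[
\Lambda^{-1}|w|^2\le\la\hat Nw,w\ra=-\la x,\hat Bw\ra\le c\gamma|x||w| .
\]
Thus $|F(\theta)\Theta x|=|F(\theta)w|\le cf(\theta)\gamma|x|$, which proves \eqref{gain1}.

Now let $\alpha=2q/(q+1)\in(1,2)$, so that $1-1/\alpha=1/p$. Given $\eta\in(0,1)$, choose $y_0>0$ such that $\nu(f>y)\le\eta^2y^{-\alpha}$ for $y\le y_0$. For such $y$, integration of the distribution function gives
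\[
\int_{\{f>y\}}f\,d\nu\le c_\eta+c\eta^2y^{1-\alpha},\qquad \int_{\{f\le y\}}f^2d\nu\le c\eta^2y^{2-\alpha}.
\]
Use $|H|\le c$ on $\{f>y\}$ and the Cauchy--Schwarz inequality on $\{f\le y\}$. Then
\[
\gamma\le c_\eta+c\eta\big(y^{1-\alpha}+y^{1-\alpha/2}|H|_2\big).
\]
If $|H|_2\ge y_0^{-\alpha/2}$, take $y=|H|_2^{-2/\alpha}$. Otherwise take $y=y_0$. In both cases $\gamma\le c_\eta+c\eta|H|_2^{2/p}$. Since $\eta$ is arbitrary, \eqref{gain2} follows.
\end{proof}

\begin{lem}\label{moment}
Let $\Pi\in\cD_\perp(k,s)$, $q>\kappa:=\sqrt{1+ks}$ and $\Upsilon_q(f)=0$. Then the solution of the Hamilton system from $(\tau,\xi)$, with $\xi\in L^p(\cF_\tau)$, satisfies $\EE_\tau\Xi^p\le c|\xi|^p$.
\end{lem}

\begin{proof}
\emph{Step 1: localization.} For $\delta\in(0,1]$ and $j\ge1$, put
\[
\sigma=(\tau+\delta)\wedge T\wedge\inf\Big\{t\ge\tau:|X_t|+\int_\tau^t(|z|^2+|r|_2^2)dv\ge j\Big\}
\]
and
\[
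\mathfrak n=\Big\|\sup_{[\tau,\sigma]}|X|\Big\|_p+\Big\|\Big(\int_\tau^\sigma(|z|^2+|r|_2^2)dt\Big)^{1/2}\Big\|_p .
\]
The jump integrand of $X$ is $(E+F\Theta)X_-$, and $|X_-|\le j$ on $(\tau,\sigma]$. By Lemma \ref{gain} and \eqref{bmo},
\[
\EE\sum_{\tau<t\le\sigma}|\Delta X_t|^p\le cj^p\,\EE\int_0^T\gamma^pdt<\infty .
\]
Hence $\mathfrak n<\infty$. No constant below depends on $j$ or $\delta$.

\emph{Step 2: the principal martingales.} Define martingales that vanish up to time $\tau$ by
\[
\mathcal X=-\sum_i\int\one_{(\tau,\sigma]}(Sz)^idW^i,\qquad
\mathcal Y=\sum_i\int\one_{(\tau,\sigma]}z^idW^i+\iint\one_{(\tau,\sigma]}r\,d\tmu .
\]
We claim that
\begin{equation}\label{err}
\Big\|\sup_{[\tau,\sigma]}\big(|X-\mathcal X|+|Y-\mathcal Y|\big)\Big\|_p\le c\,\mathfrak e,\qquad \mathfrak e:=\|\xi\|_p+\epsilon(\delta)\,\mathfrak n,
\end{equation}
where $\epsilon(\delta)\to0$ as $\delta\to0$, uniformly in $\Pi$, $\tau$ and $j$.

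Recall that $|Y|\le k|X|$. By \eqref{stat}, the drifts of $X$ and $Y$ are bounded by $c(|X|+|z|+|r|_2)$. By \eqref{stat} and \eqref{orth},
\[
C^iX+D^iu+(Sz)^i=C^iX-D^iN^{-1}B^*Y\qquad\text{a.e.},
\]
and the right side is bounded by $c|X|$. These terms contribute at most $c\sqrt\delta\,\mathfrak n$ to \eqref{err}. The initial values contribute $c\|\xi\|_p$.

The only remaining term is the jump integral of $X$. By \eqref{bdg} and \eqref{gain1}, it contributes at most
\begin{equation}\label{jumpterm}
c\Big\|\int_\tau^\sigma|X|^2\gamma^2dt\Big\|_{p/2}^{1/2}+c\Big(\EE\int_\tau^\sigma|X|^p\gamma^pdt\Big)^{1/p}.
\end{equation}
By \eqref{gain2} and \eqref{bmo}, the process $\psi=\gamma^p\one_{(\tau,\sigma]}$ satisfies the hypothesis of Lemma \ref{garsia} with
\[
b(\delta)=\inf_{\eta>0}(c_\eta\delta+c\eta),
\]
and $b(\delta)\to0$ as $\delta\to0$. Also $\gamma^2\le\gamma^p$. Apply that lemma with $\Phi$ equal to the running supremum of $|X|^2$, and then of $|X|^p$, on $[\tau,\sigma]$. It bounds \eqref{jumpterm} by $c\big(b(\delta)^{1/2}+b(\delta)^{1/p}\big)\mathfrak n$. This proves \eqref{err}. In particular, $\mathcal X$ and $\mathcal Y$ are bounded in $L^p$.

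\emph{Step 3: differential subordination.} Put
\[
U=(1+\kappa)\mathcal X+s\mathcal Y,\qquad V=(1-\kappa)\mathcal X+s\mathcal Y .
\]
These martingales have the same jumps. Their Brownian integrands on $(\tau,\sigma]$ are $(sI-S)z-\kappa Sz$ and $(sI-S)z+\kappa Sz$. Since $0\le S\le sI$,
\[
d[V]-d[U]=4\kappa\la(sI-S)z,Sz\ra\one_{(\tau,\sigma]}dt\ge0 .
\]
Lemma \ref{burk} gives $\|U_\sigma\|_p\le(p-1)\|V_\sigma\|_p$.

The relation $Y=KX$ gives an inequality in the other direction. The matrix $P=I+sK_\sigma$ has its spectrum in $[1,\kappa^2]$, and $(1\pm\kappa)X_\sigma+sY_\sigma=(P\pm\kappa I)X_\sigma$. Diagonalizing $P$, we get
\[
|(P-\kappa I)X_\sigma|\le\frac{\kappa-1}{\kappa+1}\,|(P+\kappa I)X_\sigma| .
\]
By \eqref{err} and $p-1=(q+1)/(q-1)$, it follows that
\[
\|V_\sigma\|_p\le\frac{\kappa-1}{\kappa+1}\|U_\sigma\|_p+c\,\mathfrak e\le\frac{\kappa-1}{\kappa+1}\cdot\frac{q+1}{q-1}\,\|V_\sigma\|_p+c\,\mathfrak e .
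\]
The factor in front of $\|V_\sigma\|_p$ is less than one because $q>\kappa$. Hence $\|U_\sigma\|_p+\|V_\sigma\|_p\le c\,\mathfrak e$.

\emph{Step 4: conclusion.} The martingales $\mathcal X$ and $\mathcal Y$ are linear combinations of $U$ and $V$. Doob's inequality, \eqref{bdg} and \eqref{err} therefore give $\mathfrak n\le c\|\xi\|_p+c\,\epsilon(\delta)\mathfrak n$. Fix $\delta$ with $c\,\epsilon(\delta)\le1/2$, and let $j\to\infty$. This proves the bound on $[\tau,(\tau+\delta)\wedge T]$.

Restarting $\lceil T/\delta\rceil$ times and using \eqref{stat}, we obtain $\|\Xi\|_p\le c\|\xi\|_p$. Replacing $\xi$ by $\xi\one_O$, with $O\in\cF_\tau$, gives the conditional form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
Estimate \eqref{lipK} follows from \eqref{diff}, H\"older's inequality with exponents $(q,p,p)$, and Lemma \ref{moment}. By right continuity it holds for all $t$ simultaneously.

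Let $a>q$, $a\ge2$ and $a'=a/(a-1)$. Put
\[
\Phi_t=\sup_{v\le t}|\bar K_v|+\esssup_{v\le t}\rho_v,\qquad \mathfrak m=\big\|[\cM]_T^{1/2}\big\|_a .
\]
By \eqref{lipK} and Doob's inequality in $L^{a/q}$, $\|\Phi_T\|_a\le cd_a$. Also $\mathfrak m<\infty$, because $\sup|\cM|\le c+c\int_0^T\zeta^2dt$.

Let $\hat\gamma=\gamma+\gamma'$. By H\"older's inequality and \eqref{gain1}, the integral in \eqref{gbar} is at most $c\hat\gamma^2|\bar H|_a$. Since $2a'<p$, \eqref{gain2} gives $\hat\gamma^{2a'}\le c\zeta^2$. H\"older's inequality, Lemma \ref{garsia} with $\psi=\zeta^2$, and \eqref{bdg} now give
\begin{align*}
\Big\|\int_0^T\Phi^2\zeta^2dt\Big\|_{a/2}&\le cd_a^2,\\
\Big\|\int_0^T\Phi\zeta\bar\zeta\,dt\Big\|_{a/2}&\le\Big\|\int_0^T\Phi^2\zeta^2dt\Big\|_{a/2}^{1/2}\Big\|\int_0^T\bar\zeta^2dt\Big\|_{a/2}^{1/2}\le cd_a\mathfrak m,\\
\Big\|\int_0^T\Phi\hat\gamma^2|\bar H|_a\,dt\Big\|_{a/2}&\le c\Big\|\int_0^T\Phi^{a'}\zeta^2dt\Big\|_{a-1}^{1/a'}\Big(\EE\int_0^T|\bar H|_a^a\,dt\Big)^{1/a}\le cd_a\mathfrak m .
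\end{align*}
By the Burkholder--Davis--Gundy inequality, the stochastic integral in \eqref{ito} has $L^{a/2}$ norm at most $c\|\Phi_T[\cM]_T^{1/2}\|_{a/2}\le cd_a\mathfrak m$.

Take $L^{a/2}$ norms in \eqref{ito} with $\tau=0$, and use \eqref{gbar}. We obtain $\mathfrak m^2\le cd_a^2+cd_a\mathfrak m$. Hence $\mathfrak m\le cd_a$, and \eqref{lipall} follows from \eqref{bdg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(i)]
For $y>0$, let $\Pi^y$ be obtained from $\Pi\in\cD_\perp$ by replacing $F$ with $F\one_{\{f>y\}}$. These data still satisfy \eqref{orth}. Their envelope $f\one_{\{f>y\}}$ is supported on a set of finite measure, so $\Upsilon$ vanishes on it for every exponent.

Choose $k,s$ with $\cD_\perp(k,s)=\cD_\perp$, and fix $a>\max\{2,\sqrt{1+ks}\}$. Apply \eqref{lipall} to the pair $(\Pi^y,(\Pi')^y)$, and apply Theorem \ref{t1}(iii) to the pairs $(\Pi,\Pi^y)$ and $(\Pi',(\Pi')^y)$. This gives
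\[
\|(\bar K,\bar L,\bar H)\|_{(2)}\le c_y\,d_a(\Pi,\Pi')+c\,|f\one_{\{f\le y\}}|_2,
\]
with $c$ independent of $y$. The last term tends to zero as $y\to0$. Since $R$ is bounded, $d_a\le cd_1^{1/a}\le cd_q^{1/a}$. Uniform continuity follows.
\end{proof}

\subsection{Necessity of the conditions}

The next lemma measures the effect of removing the terminal cost after a rare jump.

\begin{lem}\label{rare}
For every $c_0>0$ there is $\eta_0>0$, depending only on $c_0,\Lambda,T,n,m,d$, with the following property. Let $(N,D,F)$ satisfy Assumptions \ref{a1}--\ref{a2}. Let $\cI=(t_0,t_0+\varepsilon]\subset(0,T]$, $\nu(Z_0)<\infty$ and $|x|=1$. Let
\[
\phi=\EE\phi+\sum_i\int_{\cI}l^idW^i+\int_{\cI}\int_Zh\,d\tmu
\]
take values in $[1,2]$, and put $w=\one_{\cI}N^{-1}\big(\sum_il^iD^{i*}+\int_ZhF^*d\nu\big)x$. Suppose that
\begin{equation}\label{c0}
\EE\int_{\cI}\int_{Z_0}|Fw|^2d\nu\,dt\ge c_0^2\|w\|^2 .
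\end{equation}
For $0<\eta\le\eta_0$, consider the reduced data with terminal weights
\[
M=\eta\phi I,\qquad M'=M\one_{O^c},\qquad\text{where } O=\{\mu(Z_0\times\cI)\ge1\}.
\]
Then both data sets belong to $\cD$, $\PP(O)\le\varepsilon\nu(Z_0)$, and
\begin{equation}\label{lower}
\EE\la(K_{t_0}-K'_{t_0})x,x\ra\ge\eta\Big[\Big(\tfrac12c_0\eta\|w\|-c\sqrt{\varepsilon\nu(Z_0)}\Big)^+\Big]^2 .
\end{equation}
\end{lem}

\begin{proof}
The first two assertions are clear for small $\eta_0$. Let $(u,X)$ be optimal for $M$ from $(t_0,x)$. We have $w=N^{-1}\Gamma^*(\phi x)$, so $\|w\|\le c$. By \eqref{normal}, $\|u+\eta w\|\le c\eta\|u\|$. For small $\eta_0$ it follows that
\[
\|u\|\le2\eta\|w\|,\qquad\|u+\eta w\|\le c\eta^2\|w\|,\qquad\|X_T\|_2\le c .
\]
Put $\Psi=\int_{\cI}\int_{Z_0}Fu\,d\tmu$. By the It\^o isometry and \eqref{c0}, after decreasing $\eta_0$,
\[
\|\Psi\|_2\ge(c_0\eta-c\eta^2)\|w\|\ge\tfrac12c_0\eta\|w\| .
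\]
On $O^c$ we have $\Psi=-\int_{\cI}\int_{Z_0}Fu\,d\nu\,dt$. So $\|\Psi\one_{O^c}\|_2\le\sqrt{\varepsilon\nu(Z_0)}\,\|\Psi\|_2$ by the Cauchy--Schwarz inequality. Since $X_T=x+\Gamma u$,
\[
\|\Psi\|_2^2=\EE\la X_T,\Psi\ra\le\Big(\|X_T\one_O\|_2+c\sqrt{\varepsilon\nu(Z_0)}\Big)\|\Psi\|_2 .
\]
Finally, using $u$ as a trial control for $M'$, we get
\[
\EE\la(K_{t_0}-K'_{t_0})x,x\ra\ge\EE\big[\la MX_T,X_T\ra\one_O\big]\ge\eta\|X_T\one_O\|_2^2 .
\]
The last three displays give \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}(ii)]
Since \eqref{orth} fails, there are an index $i$, a unit vector $x$ and a set $Z_0$ of finite measure such that the bounded process
\[
\psi_t=\int_{Z_0}|F_tN_t^{-1}D_t^{i*}x|^2d\nu
\]
satisfies $b:=T^{-1}\EE\int_0^T\psi\,dt>0$. Let $\varepsilon=T/j$. One of the $j$ intervals $\cI=(t_0,t_0+\varepsilon]$ of the uniform partition satisfies $\varepsilon^{-1}\EE\int_{\cI}\psi\,dt\ge b$.

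Take $\phi=1+\one_{\{W^i_{t_0+\varepsilon}>W^i_{t_0}\}}$. Its only nonzero integrand is
\[
l^i_t=\frac1{\sqrt{2\pi(t_0+\varepsilon-t)}}\exp\Big(-\frac{(W^i_t-W^i_{t_0})^2}{2(t_0+\varepsilon-t)}\Big)>0 .
\]
By Brownian scaling, the law of $\varepsilon(l^i)^2$ under the probability measure $\varepsilon^{-1}dt\otimes\PP$ on $\cI\times\Omega$ depends on neither $\varepsilon$ nor $t_0$. So there is $c_1>0$, independent of $j$, such that $\{\varepsilon(l^i)^2<c_1\}$ has measure at most $b/(2\sup\psi)$. Therefore
\[
\EE\int_{\cI}\int_{Z_0}|Fw|^2d\nu\,dt=\EE\int_{\cI}(l^i)^2\psi\,dt\ge c_1b/2 .
\]
It follows that $\|w\|^2\ge c_1b/(2\Lambda^2)$. Since also $\|w\|\le c$, condition \eqref{c0} holds with $c_0$ independent of $j$.

Fix $\eta=\eta_0$ and let $j\to\infty$. Then $\PP(M\ne M')\to0$, while the right side of \eqref{lower} stays bounded away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
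In both cases we use reduced scalar data with $N=1$, and the initial pair $(0,1)$.

\emph{The case $\Upsilon_q(f)=\infty$.} Take $D=0$ and $F=f$. Fix a set $Z_0=\{f>y_0\}$ of positive measure, with $y_0>0$. Then \eqref{c0} holds for every $w$, with $c_0=|f\one_{Z_0}|_2$.

Let $y\downarrow0$ along a sequence on which $y^{2q/(q+1)}\nu(f>y)\to\infty$, and put $\varepsilon=1/\nu(f>y)$. Then $\varepsilon\to0$. The first time $\varsigma$ at which $\mu$ has an atom in $\{f>y\}$ satisfies $\PP(\varsigma>t)=e^{-t/\varepsilon}$. Take $\cI=(0,\varepsilon]$ and $\phi=1+\one_{\{\varsigma>\varepsilon\}}$. For $t\le\varepsilon$ we have $\EE_t\phi=1+e^{t/\varepsilon-1}\one_{\{\varsigma>t\}}$, so
\[
l=0,\qquad h_t(\theta)=-e^{t/\varepsilon-1}\one_{\{t\le\varsigma\}}\one_{\{f(\theta)>y\}} .
\]
On the event $\{\varsigma>\varepsilon\}$, which has probability $e^{-1}$, we get $|w_t|\ge y/(e\varepsilon)$ throughout $\cI$. Hence $\|w\|^2\ge e^{-3}y^2/\varepsilon$, and
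\[
\varepsilon^{-1/q}\|w\|^2\ge e^{-3}\big(y^{2q/(q+1)}\nu(f>y)\big)^{(q+1)/q}\longrightarrow\infty .
\]
In particular $\sqrt\varepsilon=o(\|w\|)$. Fix $\eta\le\min\{\eta_0,k/2\}$. The two data sets of Lemma \ref{rare} then lie in $\cD_\perp(k,s)$, and $d_q\le2\eta(\varepsilon\nu(Z_0))^{1/q}$. By \eqref{lower}, $|\bar K_0|/d_q\to\infty$.

\emph{The case $q\le\kappa=\sqrt{1+ks}$.} Put $b=1-1/\kappa$. The martingale $\int_0^t(T-v)^{-1/2}dW^1_v$ leaves $(-b,b)$ at a time $\sigma<T$. Let $\beta$ be this martingale stopped at $\sigma$, and let $\ell$ be the local time of $\beta$ at zero. Define
\[
\varphi(x)=\kappa(1+x)\quad(-b\le x\le0),\qquad \varphi(x)=\frac{\kappa}{1-x}\quad(0\le x\le b).
\]
This function increases from $1$ to $\kappa^2$ and has a Lipschitz derivative. Moreover, $\tfrac12\varphi''=\one_{\{x>0\}}(\varphi')^2/\varphi$ for $x\ne0$. Take
\[
F=0,\qquad D^1_t=\sqrt s\,\one_{\{\beta_t>0\}},\qquad D^i=0\ (i>1),\qquad M=\frac{\varphi(\beta_T)-1}s .
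\]
By It\^o's formula, the solution of \eqref{ric} is
\[
K_t=\frac{\varphi(\beta_t)-1}s\in[0,k],\qquad L^1_t=\frac{\varphi'(\beta_t)}{s\sqrt{T-t}}\,\one_{\{t\le\sigma\}},
\]
with all other integrands zero. Indeed, on $\{\beta>0\}$ we have $\hat N=\varphi(\beta)$ and $-g=s(L^1)^2/\varphi(\beta)$, and elsewhere $g=0$. Also $L^1$ is square integrable, because $\beta$ is a bounded martingale. These data therefore belong to $\cD_\perp(k,s)$.

The optimal state solves $dX=-\one_{\{\beta>0\}}(1-\beta)^{-1}X\,d\beta$ with $X_0=1$. By Tanaka's formula,
\[
X_t=(1-\beta_t^+)e^{\ell_t/2}.
\]
For $\lambda>0$, the process $(1+\lambda|\beta|)e^{-\lambda\ell}$ is a bounded martingale. So $\EE e^{-\lambda\ell_T}=(1+\lambda b)^{-1}$, and $\ell_T$ is exponential with mean $b$. By symmetry, $\ell_T$ is independent of the event $O=\{\beta_T=-b\}$, which has probability $1/2$. On $O$ we have $M=0$ and $X_T^2=e^{\ell_T}$. The assumption $q\le\kappa$ is equivalent to $q/(q-1)\ge1/b$, and so
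\begin{equation}\label{notin}
X_T^2\one_O\notin L^{q/(q-1)} .
\end{equation}

Suppose that $|\bar K_0|\le c_2d_q$ for some $c_2$ and all pairs of reduced data in $\cD_\perp(k,s)$ that differ only in $M$. Let $\psi\ge0$ be bounded and $\cF_T$-measurable, and put $M'=M+\varepsilon\psi\one_O$. For small $\varepsilon>0$ we have $M'\le k$, so the perturbed data lie in $\cD_\perp(k,s)$. By Lemma \ref{two},
\[
\bar K_0=\varepsilon\,\EE[\psi\one_OX_TX_T'] .
\]
By \eqref{normal}, $X'_T\to X_T$ in $L^2$ as $\varepsilon\to0$. Hence $\EE[\psi X_T^2\one_O]\le c_2\|\psi\|_q$ for every such $\psi$. By duality, this contradicts \eqref{notin}.
\end{proof}

\begin{rmk}
Orthogonality is also necessary for uniform higher moments. Fix a triple $(N,D,F)$ that violates \eqref{orth}. Then there is no $p>2$ for which the estimate of Lemma \ref{moment} holds with one constant for all reduced data in $\cD$ with this triple. Such an estimate, combined with \eqref{diff}, would give \eqref{lipK} for a finite $q$, contrary to Theorem \ref{t2}(ii).
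\end{rmk}

\begin{thebibliography}{99}

\bibitem{Ast} K. Astala, Area distortion of quasiconformal mappings, \emph{Acta Math.} 173 (1994), 37--60.

\bibitem{Bis} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.

\bibitem{Bur} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.

\bibitem{DT} F. Delbaen and S. Tang, Harmonic analysis of stochastic equations and backward stochastic differential equations, \emph{Probab. Theory Related Fields} 146 (2010), 291--336.

\bibitem{DM} C. Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

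\bibitem{Jac} J. Jackson, The reverse H\"older inequality for matrix-valued stochastic exponentials and applications to quadratic BSDE systems, arXiv:2202.13886.

\bibitem{JS} J. Jacod and A. N. Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{KT} M. Kohlmann and S. Tang, Multidimensional backward stochastic Riccati equations and applications, \emph{SIAM J. Control Optim.} 41 (2003), 1696--1721.

\bibitem{Kun} H. Kunita, Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in \emph{Real and Stochastic Analysis}, Birkh\"auser, 2004, 305--373.

\bibitem{LN} F. Leonetti and V. Nesi, Quasiconformal solutions to certain first order systems and the proof of a conjecture of G. W. Milton, \emph{J. Math. Pures Appl.} 76 (1997), 109--124.

\bibitem{LW} J. Li and Q. Wei, $L^p$ estimates for fully coupled FBSDEs with jumps, arXiv:1302.0936.

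\bibitem{Meng} Q. Meng, General linear quadratic optimal stochastic control problem driven by a Brownian motion and a Poisson random martingale measure with random coefficients, arXiv:1102.3295.

\bibitem{MY} Q. Meng and S. Yang, $L^p$ estimations of fully coupled FBSDEs, arXiv:2110.10910.

\bibitem{Mey} N. G. Meyers, An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations, \emph{Ann. Scuola Norm. Sup. Pisa} 17 (1963), 189--206.

\bibitem{Peng} S. Peng, Stochastic Hamilton--Jacobi--Bellman equations, \emph{SIAM J. Control Optim.} 30 (1992), 284--304.

\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.

\bibitem{TL} S. Tang and X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994), 1447--1475.

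\bibitem{Wang} G. Wang, Differential subordination and strong differential subordination for continuous-time martingales and related sharp inequalities, \emph{Ann. Probab.} 23 (1995), 522--551.

\bibitem{ZDM} F. Zhang, Y. Dong and Q. Meng, Backward stochastic Riccati equation with jumps associated with stochastic linear quadratic optimal control with jumps and random coefficients, \emph{SIAM J. Control Optim.} 58 (2020), 393--424; arXiv:1808.08336.

\bibitem{ZYM} F. Zhang, Z. Yang and Q. Meng, Degenerate stochastic linear--quadratic control and backward stochastic Riccati equations with compensating measures, arXiv:2612.01354.

\end{thebibliography}

\end{document}
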